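# Approximating the least Pareto singular value of an arbitrary matrix under random sign changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least Pareto singular value of $A\in\mathbb R^{m\times n}$ is the minimum of $\langle u,Av\rangle$ over nonnegative unit vectors, and it is NP-hard to compute. We ask whether one matrix can be hard for most of the $2^{m+n}$ ways of changing the signs of its rows and columns. For approximation within $\varepsilon\|A\|$, with $\varepsilon$ fixed, the answer is no. We give a randomized algorithm using $f(\varepsilon)(m+n)^{O(1)}$ operations that reaches this accuracy, with probability at least $1-\varepsilon$, for every matrix and all but an $\varepsilon$ fraction of its signings. The function $f$ is very large. The algorithm rests on two results that also hold for every matrix. First, a random signing has on average fewer than two strict local minima of negative value. Second, at any negative threshold, a fully polynomial descent method finds an approximate witness with at least half the probability that a witness exists, up to an arbitrarily small additive loss. The approximation scheme extends to cone-constrained singular values and maximal angles for simplicial cones of bounded condition number with randomly signed generators.

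**Keywords.** Pareto singular values, maximal angles between cones, average-case complexity, sign-invariant model, hypercontractivity.

**AMS subject classification.** 15A18, 90C26, 68Q87, 68W25.

## 1 Introduction

Restricting the singular vectors of $A\in\mathbb R^{m\times n}$ to closed convex cones $P$ and $Q$ leads to the problem

$$\mathrm{SV}(A,P,Q):\qquad \min\ \langle u,Av\rangle\quad\text{s.t.}\quad u\in P,\ v\in Q,\ \|u\|=\|v\|=1.$$

For the identity matrix, the optimal value is the cosine of the maximal angle between the cones. For two nonnegative orthants, we obtain the problem $\mathrm{PSV}(A)$, whose optimal value $\sigma(A)$ is the least Pareto singular value [14].

Barbarino, Gillis and Sossa [6] proved that these three problems are NP-hard. Even an error of $\varepsilon_0\|A\|$ on $\sigma(A)$, for some constant $\varepsilon_0>0$, is NP-hard to achieve; this follows from the protocol for NP with nonnegative witnesses in [7]. Yet the local methods tested in [6] usually reach the best known values.

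Does the difficulty lie in the matrix, or in the position of the orthants? For $s=(s',s'')\in\{\pm1\}^m\times\{\pm1\}^n$, let

$$A_s=\operatorname{diag}(s')\,A\,\operatorname{diag}(s'').$$

These *signings* of $A$ have the same singular values, the same sparsity pattern and the same entries up to sign. We ask whether an adversary can choose $A$ so that most of them are hard to approximate. This question does not seem to have been considered before.

Existing near-optimality guarantees restrict the matrix. For the closely related problem of nonnegative principal component analysis, they cover fixed rank or a decaying spectrum [4, 10], and spiked Gaussian matrices [11]. Gaussian bounds on the optimal value for general cones are given in [2]. The analysis of message passing used in [11] has been extended to randomly signed matrices under delocalization assumptions [8]. Random signs alone are a classical model for the average-case analysis of pivoting methods [1, 16], but these methods look for a solution of the optimality conditions, which is not enough for a nonconvex problem. We make no assumption on $A$, and we compare with the global optimum.

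**Contribution and outline of the paper.** In Section 2, we count the local minima over all signings and compare $-\sigma(A_s)$ with the norm of a random submatrix. In Section 3, we show that a polynomial-time descent method matches this norm in distribution. This accounts for half of the signings that reach a given threshold. In Section 4, we recover almost all the others by fixing a bounded number of coordinates. This gives our main result, Theorem 4: for every $A$ and fixed $\varepsilon$, the value $\sigma(A_s)$ can be approximated within $\varepsilon\|A\|$ in randomized polynomial time for all but an $\varepsilon$ fraction of the $s$. Section 5 treats circulant matrices, matrices with independent entries, and simplicial cones.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We let $S_N$ be the unit sphere of $\mathbb R^N$, $[N]=\{1,\dots,N\}$, and

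$$O_s=\{x: s_ix_i\ge0\text{ for all }i\}.$$

Vectors indexed by a subset of $[N]$ are padded with zeros when needed. Sign vectors are drawn uniformly, as are index sets unless another distribution is specified.

**Remark 1** (Model of computation). We count real arithmetic operations, draws of uniform or Gaussian variables, and eigendecompositions of symmetric matrices of order at most $m+n$. We do not study bit complexity or optimize exponents.

## 2 Local minima under random signs

In this section, we show that each support can carry a local optimum for only two sign vectors, provided the matrix is generic. Counting by sign symmetry goes back to Wendel [17]. Related face-by-face arguments appear in [3, 15].

### 2.1 A symmetric formulation

For a symmetric $B\in\mathbb R^{N\times N}$ and $\mathcal I\subseteq[N]$, define

$$\Lambda_s(B)=\max_{x\in O_s\cap S_N}\langle x,Bx\rangle,\qquad \mu_{\mathcal I}(B)=\lambda_{\max}(B_{\mathcal I,\mathcal I}),\qquad \mu_\emptyset(B)=-\infty.$$

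We will work with an arbitrary $B$. For Pareto singular values of $A\neq0$, we take $N=m+n$ and

$$B=-\frac1{\|A\|}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.\tag{1}$$

**Lemma 1.** *For $B$ as in (1), we have $\|A\|\Lambda_s(B)=\max(0,-\sigma(A_s))$. Moreover, let $x\in O_s\cap S_N$.*

*(a) If $\langle x,Bx\rangle>0$, then $x$ yields a feasible pair of $\mathrm{PSV}(A_s)$ of value at most $-\|A\|\langle x,Bx\rangle$.*

*(b) If $\langle x,Bx\rangle\ge\Lambda_s(B)-\varepsilon$, then $x$ yields a feasible pair of value at most $\sigma(A_s)+\varepsilon\|A\|$.*

*Proof.* Write $\operatorname{diag}(s)x=(au,bv)$ with $(u,v)$ feasible, $a,b\ge0$ and $a^2+b^2=1$. Then

$$\|A\|\langle x,Bx\rangle=-2ab\langle u,A_sv\rangle.$$

Since $2ab$ ranges over $[0,1]$, this gives the identity and (a). It also gives (b) when $\langle x,Bx\rangle>0$.

Otherwise $\Lambda_s(B)\le\varepsilon$, so $\sigma(A_s)\ge-\varepsilon\|A\|$. We return the pair of canonical vectors of a smallest entry of $A_s$. If this entry is negative, the error is at most $\varepsilon\|A\|$. If it is nonnegative, the pair is optimal [6, Proposition 1]. ∎

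### 2.2 There are fewer than two strict local optima on average

Call $B$ *generic* if $B_{\mathcal I,\mathcal I}$ and $B_{\mathcal I\cup\{i\},\mathcal I\cup\{i\}}$ have no common eigenvalue whenever $\mathcal I\ne\emptyset$ and $i\notin\mathcal I$. Each condition says that a resultant is nonzero, and each holds for an irreducible tridiagonal matrix in which $i$ is ordered last. Hence almost every symmetric matrix is generic.

For generic $B$, the eigenvalue $\mu_{\mathcal I}$ is simple. Its unit eigenvector $x^{\mathcal I}$, defined up to sign, satisfies

$$x^{\mathcal I}_i\ne0\quad(i\in\mathcal I),\qquad (Bx^{\mathcal I})_i\ne0\quad(i\notin\mathcal I).\tag{2}$$

Indeed, if any of these properties failed, $\mu_{\mathcal I}$ would remain an eigenvalue after removing or adding an index.

**Theorem 1.** *Let $B$ be generic. A vector $x$ with support $\mathcal I$ is a local maximizer of $\langle x,Bx\rangle$ on $O_s\cap S_N$ if and only if $x=\pm x^{\mathcal I}$ and*

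$$s_i=\operatorname{sign}x_i\quad(i\in\mathcal I),\qquad s_i=-\operatorname{sign}(Bx)_i\quad(i\notin\mathcal I).\tag{3}$$

*In particular, each nonempty support occurs for exactly two sign vectors.*

*Proof.* A local maximizer with support $\mathcal I$ locally maximizes the Rayleigh quotient of $B_{\mathcal I,\mathcal I}$, so it equals $\pm x^{\mathcal I}$. The first-order conditions give $s_i(Bx)_i\le0$ for $i\notin\mathcal I$. With (2), this proves (3).

Conversely, assume $x=\pm x^{\mathcal I}$ and (3), and let $M=\mu_{\mathcal I}I_N-B$. Write a point of $O_s$ near $x$ as $y+z$, with $y$ supported on $\mathcal I$ and $z$ on its complement. Then $\langle y,My\rangle\ge0$. By (2) and (3), $2\langle z,My\rangle=-2\langle z,By\rangle\ge c\|z\|$ for a constant $c>0$. Thus $\langle y+z,M(y+z)\rangle\ge c\|z\|-\|M\|\|z\|^2\ge0$ near $x$. ∎

**Corollary 1.** *For every symmetric $B$, the expected number of strict local maximizers on $O_s\cap S_N$ is less than $2$, and for every $t$,*

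$$\mathbb P\big(\mu_{\mathcal I}(B)\ge t\big)\le\mathbb P\big(\Lambda_s(B)\ge t\big)\le2\,\mathbb P\big(\mu_{\mathcal I}(B)\ge t\big).$$

*Consequently, for every $A$, the problem $\mathrm{PSV}(A_s)$ has on average fewer than two strict local minima of negative value. If $A_{\mathcal I,\mathcal J}$ keeps each row and column independently with probability $1/2$, then for $t>0$,*

$$\mathbb P\big(\|A_{\mathcal I,\mathcal J}\|\ge t\big)\le\mathbb P\big(\sigma(A_s)\le-t\big)\le2\,\mathbb P\big(\|A_{\mathcal I,\mathcal J}\|\ge t\big).\tag{4}$$

*Proof.* For generic $B$, Theorem 1 gives $2(2^N-1)$ local maximizers over all orthants, and it gives the upper bound on the probability. Any finite collection of strict local maximizers persists under small perturbations, and $\Lambda_s$ and $\mu_{\mathcal I}$ are $1$-Lipschitz in $B$. Both upper bounds therefore extend to every $B$.

For the lower bound, fix the constraints on all coordinates but the $i$th. Let $v_+,v_-,v_0,v_*$ be the optimal values when $x_i$ is nonnegative, nonpositive, zero or free. Then $v_*=\max(v_+,v_-)$ and $v_0\le\min(v_+,v_-)$. Replacing a random sign by a fair choice between "free" and "zero" thus cannot increase the probability of reaching $t$. Doing this for each coordinate in turn transforms $\Lambda_s$ into $\mu_{\mathcal I}$.

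For $B$ as in (1), a strict local minimum $(u,v)$ of negative value gives the strict local maximizer $\operatorname{diag}(s)(u,v)/\sqrt2$. Inequality (4) follows from Lemma 1. ∎

The factor $2$ in (4) is attained for $m=n=1$.

## 3 A descent method with a random linear term

Corollary 1 does not give an algorithm, since descent can slow down at points that are only approximately optimal. In this section, we show that a small random linear term makes these points rare as well.

### 3.1 Approximate solutions meet few orthants

The next lemma needs no lower bound on the singular values of $T$. This matters because we will apply it to exponentially many matrices.

**Lemma 2.** *Let $K\ge2$, $T\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, with $d,\|T\|,\|b\|\le K$. For a standard Gaussian vector $g$, the expected number of orthants $O_s\subseteq\mathbb R^d$ meeting*

$$Z(g)=\{z:\ \|z\|\le K,\ \|Tz+b-g\|\le K^{-11}\}$$

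*is at most $1+C/K$, where $C$ is an absolute constant.*

*Proof.* Obtain $\widetilde T$ from $T$ by raising every singular value below $K^{-4}$ to $K^{-4}$. Then

$$\|\widetilde T-T\|\le K^{-4},\qquad\|\widetilde T^{-1}\|\le K^4,\qquad\|T\widetilde T^{-1}\|\le1.$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $\nu=K^{-10}$. For fixed $s$, put $\Omega=\{z:\|z\|\le K+1,\ z+K^{-5}s\in O_s\}$ and

$$\Phi(g)=\int_\Omega\nu^{-d}\varphi\Big(\frac{Tz+b-g}{\nu}\Big)\,|\det\widetilde T|\,dz.$$

Suppose that $z_0\in Z(g)\cap O_s$, and let $e=(Tz_0+b-g)/\nu$, so that $\|e\|\le1/K$. The points $z_0+\nu\widetilde T^{-1}\xi$ with $\|\xi\|\le K$ are within $K^{-5}$ of $z_0$, so they belong to $\Omega$. Changing variables and pairing $\xi$ with $-\xi$, we obtain

$$\Phi(g)\ge\int_{\|\xi\|\le K}\varphi(e+T\widetilde T^{-1}\xi)\,d\xi\ge \exp(-\|e\|^2/2)\int_{\|\xi\|\le K}\varphi(\xi)\,d\xi\ge\Big(1-\frac1K\Big)^2.\tag{5}$$

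On the other hand, $\mathbb E\,\Phi(g)=\int_\Omega\psi(Tz+b)|\det\widetilde T|\,dz$, where $\psi$ is the centered Gaussian density with covariance $(1+\nu^2)I_d$. For $z\in\Omega$, the points $\omega=Tz+b$ and $\omega'=\widetilde T(z+K^{-5}s)+b$ satisfy $\|\omega\|\le3K^2$ and $\|\omega-\omega'\|\le3K^{-3}$. Hence $\psi(\omega)\le \exp(10/K)\varphi(\omega')$. With (5), this gives

$$\mathbb P\big(Z(g)\cap O_s\ne\emptyset\big)\le\Big(1+\frac CK\Big)\int_{O_s}\varphi(\widetilde Tz+b)\,|\det\widetilde T|\,dz.$$

These integrals sum to $1$ over all $s$. ∎

### 3.2 The method and its probability of success

Algorithm 1 looks for a vector whose Rayleigh quotient is about $\lambda$ or more. It combines coordinate steps with a least-eigenvalue test on the active set, similar to the test in the active-set method of [6]. The coordinates in a set $\mathcal W$ are held fixed, which will be needed in Section 4. Below, $C_0$ is a sufficiently large absolute constant.

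**Algorithm 1** (Tilted descent)

**Input:** a symmetric $B$ with $\|B\|\le1$; signs $s$; $\mathcal W\subseteq[N]$; $y\in\mathbb R^{\mathcal W}$ with $\|y\|\le1$; $\lambda\in[-1,1]$; $\delta\in(0,1)$.

**Output:** a vector $x$ with $x_{\mathcal W}=y$ and $s_ix_i\ge0$ for $i\in\mathcal V:=[N]\setminus\mathcal W$.

1. Set $M=\lambda I_N-B$, $R=2/\delta$, $\tau=\delta^3/(32\sqrt N)$, $K=C_0N\delta^{-4}$, $a=K^{-12}$ and $x=y$.
2. Draw a standard Gaussian $g\in\mathbb R^{\mathcal V}$. Set $h=\tau g$ and $q(x)=\frac12\langle x,Mx\rangle-\langle h,x\rangle$. If $\|h\|>\delta^2/16$, stop.
3. While $\|x\|<R$:
   - Let $\mathcal I=\{i\in\mathcal V:|x_i|\ge a\}$.
   - Form the candidates $x+as_ie_i$ for $i\in\mathcal V$ and $x-as_ie_i$ for $i\in\mathcal I$. If $\mathcal I\neq\emptyset$, add $x\pm a\xi$, where $\xi$ is a unit eigenvector for the least eigenvalue of $M_{\mathcal I,\mathcal I}$.
   - If a candidate decreases $q$ by more than $a^3$, move to it. Otherwise stop; we say that the run *stalls at $\mathcal I$*.

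The run *succeeds* if its output satisfies $\langle x,Bx\rangle>(\lambda-\delta)\|x\|^2$. Call $\mathcal I\subseteq\mathcal V$ *good* if there is a vector $x^\circ$, with no sign restrictions, such that

$$x^\circ_{\mathcal W}=y,\qquad x^\circ_{\mathcal V\setminus\mathcal I}=0,\qquad\|x^\circ\|\le1,\qquad\langle x^\circ,Mx^\circ\rangle\le-\delta.\tag{6}$$

**Theorem 2.** *Algorithm 1 uses a number of operations polynomial in $N$ and $1/\delta$. Fix all its inputs except $s$, and let $\gamma$ be the fraction of the subsets of $\mathcal V$ that are not good. Then its probability of failure, over $s$ and $g$, is at most $\gamma+\delta$.*

*Proof.* All candidates respect the constraints. Initially $q\le1$, and $q\ge-O(R^2)$ throughout, so there are $O(R^2a^{-3})$ iterations. By Markov's inequality, the run stops in Step 2 with probability at most $\delta/2$. Assume that it does not.

If the run ends with $\|x\|\ge R$, then $\langle x,Mx\rangle\le2+2\|h\|\|x\|<\delta\|x\|^2$, and it succeeds.

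Suppose that it stalls at $\mathcal I$, and let $r=Mx-h$. Since $\|M\|\le2$, the rejection of all candidates gives

$$s_ir_i\ge-2a\ \ (i\in\mathcal V),\qquad|r_i|\le2a\ \ (i\in\mathcal I),\qquad M_{\mathcal I,\mathcal I}\succeq-2aI.\tag{7}$$

Let $\bar x$ be $x$ with its entries in $\mathcal V\setminus\mathcal I$ set to zero. Put $\bar r=M\bar x-h$ and $\alpha=a\sqrt N$. Then

$$\|x-\bar x\|\le\alpha,\qquad\|r-\bar r\|\le2\alpha,\qquad\|r\|\le 3R,\qquad|q(x)-q(\bar x)|\le3R\alpha.$$

*A stall at a good set is a success.* Take $x^\circ$ as in (6). The vector $x^\circ-\bar x$ is supported on $\mathcal I$ and has norm at most $2R$. By (7), $\|\bar r_{\mathcal I}\|\le4\alpha$ and

$$q(x^\circ)\ge q(\bar x)-8R\alpha-4aR^2\ge q(x)-15\alpha R^2.$$

Therefore

$$\tfrac12\langle x,Mx\rangle\le-\tfrac\delta2+2R\|h\|+15\alpha R^2\le-\tfrac\delta4+15\alpha R^2<0.$$

*A stall at any given set is unlikely.* Fix $\mathcal I$, and define $T$ on $\mathbb R^{\mathcal V}$ by $Tz=M_{\mathcal V,\mathcal I}z_{\mathcal I}-z_{\mathcal V\setminus\mathcal I}$. At a stall at $\mathcal I$, put $z_i=x_i$ on $\mathcal I$ and $z_i=s_i\max(0,s_ir_i)$ on $\mathcal V\setminus\mathcal I$. Then $z\in O_{s_{\mathcal V}}$, $\|z\|\le4R$, and by (7),

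$$\|Tz+(My)_{\mathcal V}-h\|=\|\bar r_{\mathcal V}-z_{\mathcal V\setminus\mathcal I}\|\le4\alpha.$$

Our parameters satisfy $4R/\tau\le K$ and $4\alpha/\tau\le K^{-11}$. Thus $z/\tau$ lies in the set $Z(g)$ of Lemma 2, with $b=(My)_{\mathcal V}/\tau$. This set does not depend on $s$. The probability of a stall at $\mathcal I$ is therefore at most $(1+C/K)2^{-|\mathcal V|}\le(1+\delta/2)2^{-|\mathcal V|}$.

Summing over the sets that are not good bounds the probability of failure by $\delta/2+(1+\delta/2)\gamma\le\gamma+\delta$. ∎

**Corollary 2.** *Let $A\ne0$ and $0<2\delta\|A\|\le t\le\|A\|$. With a number of operations polynomial in $m+n$ and $1/\delta$, one finds a feasible pair of $\mathrm{PSV}(A_s)$ of value at most $-t+2\delta\|A\|$ with probability at least*

$$\mathbb P\big(\|A_{\mathcal I,\mathcal J}\|\ge t\big)-\delta\ \ge\ \tfrac12\,\mathbb P\big(\sigma(A_s)\le-t\big)-\delta.$$

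*Proof.* Take $B$ as in (1), $\mathcal W=\emptyset$ and $\lambda=t/\|A\|-\delta$. Every set with $\mu_{\mathcal I}(B)\ge t/\|A\|$ is good. Apply Theorem 2, Lemma 1(a) and (4). ∎

## 4 An approximation scheme for every matrix

In this section, we remove the factor $1/2$ from Corollary 2. By Theorem 1, no set is the support of the optimizer with more than twice its uniform probability. We deduce that almost every set contains most of the mass of some optimizer, once a few coordinates are fixed. Almost every set is then good, and Theorem 2 applies with a small $\gamma$.

### 4.1 A covering lemma

Let $\mathcal V$ be a finite set, and give its subsets the uniform measure. Put $\chi_i(\mathcal I)=1$ if $i\in\mathcal I$ and $-1$ otherwise, and let $\chi_S=\prod_{i\in S}\chi_i$. For $\rho=1-2p\in(0,1)$, the noise operator is

$$\mathcal N_\rho F(\mathcal I)=\sum_{\mathcal J}p^{|\mathcal I\triangle\mathcal J|}(1-p)^{|\mathcal V|-|\mathcal I\triangle\mathcal J|}F(\mathcal J)=\sum_S\rho^{|S|}\widehat F(S)\chi_S(\mathcal I).$$

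We use Bonami's hypercontractive inequality [13, Chapter 9], and Borell's reverse inequality in the two-function form of [12, Section 3]. For $F,G\ge0$, they read

$$\sum_S\rho^{|S|}\widehat F(S)^2\le\|F\|_{1+\rho}^2,\qquad\mathbb E[G\,\mathcal N_\rho F]\ge\|F\|_{1-\rho}\|G\|_{1-\rho},\tag{8}$$

where $\|F\|_r=(\mathbb EF^r)^{1/r}$. We use the first one to discard coordinates of small weight, as in the proof of Friedgut's junta theorem [9].

**Lemma 3.** *Let $p,\beta\in(0,1/2)$ and*

$$\theta=\theta(p,\beta):=\big(\tfrac12\,p\,\beta^{1+2/p}\big)^{1/p}.$$

*Let $(\mathcal J,w)$ be a random pair, where $\mathcal J\subseteq\mathcal V$, the vector $w\ge0$ is supported on $\mathcal J$, and $\sum_iw_i\le1$. Suppose that*

$$\mathbb P(\mathcal J=\mathcal I)\le2^{1-|\mathcal V|}\ \text{ for all }\mathcal I,\qquad\mathbb Ew_i\le2\theta\ \text{ for all }i.$$

*Let $\mathcal E$ be an event of probability at least $2\beta$. Then, for all but a fraction $2\beta$ of the sets $\mathcal I\subseteq\mathcal V$, some outcome in $\mathcal E$ satisfies $\sum_{i\notin\mathcal I}w_i\le3p$.*

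*Proof.* Let $\rho=1-2p$ and $\zeta=\beta^{1/p}$. Define

$$F(\mathcal I)=2^{|\mathcal V|-1}\,\mathbb P(\mathcal E,\ \mathcal J=\mathcal I),\qquad F_i(\mathcal I)=2^{|\mathcal V|-1}\,\mathbb E\big[w_i\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal J=\mathcal I}\big].$$

These functions are nonnegative, with $\sum_iF_i\le F\le1$, $\mathbb EF\ge\beta$ and $\mathbb EF_i\le\theta$.

We first claim that $\mathcal N_\rho F\ge\zeta$ outside a set of measure $\beta$. Otherwise, the indicator $G$ of $\{\mathcal N_\rho F<\zeta\}$ would satisfy, by (8),

$$\zeta>\mathbb E[G\,\mathcal N_\rho F]\ge(\mathbb EF)^{1/(2p)}(\mathbb EG)^{1/(2p)}\ge\zeta.$$

Next, let $G_i(\mathcal I)=\mathcal N_\rho F_i(\mathcal I\cup\{i\})+\mathcal N_\rho F_i(\mathcal I\setminus\{i\})$. Since $F_i$ vanishes on the sets not containing $i$, the value $\mathcal N_\rho F_i(\mathcal I)$ equals $(1-p)G_i(\mathcal I)$ if $i\in\mathcal I$, and $pG_i(\mathcal I)$ otherwise. With $D=\sum_i\chi_iG_i$, we obtain

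$$\sum_{i\notin\mathcal I}\mathcal N_\rho F_i(\mathcal I)=p\Big(\sum_{i\in\mathcal I}G_i(\mathcal I)-D(\mathcal I)\Big)\le p\big(2\,\mathcal N_\rho F(\mathcal I)+|D(\mathcal I)|\big).\tag{9}$$

The Fourier coefficients of $D$ are $\widehat D(S)=2\rho^{|S|-1}\sum_{i\in S}\widehat F_i(S\setminus\{i\})$. The Cauchy–Schwarz inequality, the bound $(k+1)\rho^k\le1/(2p)$ and (8) give

$$\mathbb ED^2\le4\sum_i\sum_S(|S|+1)\rho^{2|S|}\widehat F_i(S)^2\le\frac2p\sum_i\|F_i\|_{1+\rho}^2\le\frac2p\sum_i(\mathbb EF_i)^{1+p}\le\frac{2\theta^p}p=\beta\zeta^2.$$

In the third inequality, we used $0\le F_i\le1$ and $2/(1+\rho)\ge1+p$. Hence $|D|\le\zeta$ outside a set of measure $\beta$.

For $\mathcal I$ outside both exceptional sets, (9) gives

$$\frac{\sum_{i\notin\mathcal I}\mathcal N_\rho F_i(\mathcal I)}{\mathcal N_\rho F(\mathcal I)}\le3p.$$

This ratio is a weighted average of $\sum_{i\notin\mathcal I}w_i$ over the outcomes in $\mathcal E$, which proves the lemma. ∎

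### 4.2 Fixing a few coordinates

Let $\|B\|\le1$ and $p\in(0,1/2)$. Let $\widetilde B$ be obtained from $B$ by adding a symmetric matrix whose entries on and above the diagonal are independent and uniform in $[-p/N,p/N]$. Then $\|\widetilde B-B\|\le p$, and $\widetilde B$ is almost surely generic. Define

$$\ell_i=\mathbb E\big[x^{\mathcal I}_i(\widetilde B)^2\big],\qquad\mathcal I\text{ a uniform nonempty subset of }[N].\tag{10}$$

This is a probability distribution on $[N]$, and one eigenvector computation suffices to sample from it.

For an integer $k\ge0$, put

$$L_k=\big(3(k+1)/p\big)^{k+1},\qquad\beta_k=p/L_k,\qquad\theta_k=\theta(p,\beta_k).$$

For $|\mathcal W|\le k$, the procedure $\mathrm{Search}(\mathcal W,k)$ runs Algorithm 1 with $\delta=\beta_k$ for all

$$y\in\tfrac p{k+1}\mathbb Z^{\mathcal W}\ \text{ with }\|y\|\le1,\qquad\lambda\in p\mathbb Z\cap[-1,1].$$

There are at most $L_k$ runs. The procedure normalizes the nonzero outputs that lie in $O_s$, adds the vector $s_1e_1$, and returns the one with the largest value of $\langle x,Bx\rangle$.

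**Theorem 3.** *Fix $\mathcal W$ with $|\mathcal W|\le k$, and let $\mathcal Z=\{i\notin\mathcal W:\ell_i>\theta_k\}$. The output $x$ of $\mathrm{Search}(\mathcal W,k)$ satisfies*

$$\mathbb P\big(\langle x,Bx\rangle<\Lambda_s(B)-14\sqrt p\big)\le3p+\frac2p\sum_{i\in\mathcal Z}\ell_i.$$

*Proof.* For the analysis only, draw $\widetilde B$ independently of everything else. Let $x^*$ be a maximizer for $\Lambda_s(\widetilde B)$, with ties broken by a fixed order on supports. Then $\langle x^*,Bx^*\rangle\ge\Lambda_s(B)-2p$. Applying Theorem 1 conditionally on $\widetilde B$ gives

$$\mathbb P(\operatorname{supp}x^*=\mathcal I)\le2^{1-N},\qquad\mathbb E(x_i^*)^2\le2\ell_i.\tag{11}$$

In particular, $\|x^*_{\mathcal Z}\|^2>p$ with probability at most $\frac2p\sum_{i\in\mathcal Z}\ell_i$.

Let $y^*$ be $x^*_{\mathcal W}$ rounded towards zero on the grid. It has the signs prescribed by $s$, and $\|y^*-x^*_{\mathcal W}\|\le p$. Let $\lambda^*$ be the largest multiple of $p$ not exceeding $\Lambda_s(B)-12\sqrt p$. If $\lambda^*<-1$, every unit vector is accurate enough. Otherwise, it suffices that the run $(y^*,\lambda^*)$ succeed, since $\lambda^*-\beta_k\ge\Lambda_s(B)-14\sqrt p$.

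For each grid point $(y,\lambda)$, consider the event

$$\mathcal E=\{y^*=y,\ \lambda^*=\lambda,\ \|x^*_{\mathcal Z}\|^2\le p\}.$$

Since $L_k\beta_k=p$, it remains to prove that

$$\mathbb P\big(\mathcal E\text{ occurs and the run }(y,\lambda)\text{ fails}\big)\le3\beta_k.\tag{12}$$

This is clear if $\mathbb P(\mathcal E)<2\beta_k$. Otherwise, we apply Lemma 3 with $\mathcal V=[N]\setminus\mathcal W$ and $\mathcal J=\mathcal V\cap\operatorname{supp}x^*$. We take $w_i=(x^*_i)^2$ on $\mathcal V\setminus\mathcal Z$ and $w_i=0$ on $\mathcal Z$. The hypotheses follow from (11).

Thus, for all but a fraction $2\beta_k$ of the sets $\mathcal I\subseteq\mathcal V$, there is an outcome in $\mathcal E$ with $\|x^*_{\mathcal V\setminus\mathcal I}\|^2\le4p$. Using this outcome, define $x^\circ$ as $y$ on $\mathcal W$, as $x^*$ on $\mathcal I$, and as zero elsewhere. Then $\|x^\circ\|\le1$ and $\|x^\circ-x^*\|^2\le5p$. With $M=\lambda I_N-B$,

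$$\langle x^\circ,Mx^\circ\rangle\le\langle x^*,Mx^*\rangle+4\sqrt{5p}\le-12\sqrt p+2p+9\sqrt p\le-\beta_k.$$

So $\mathcal I$ is good. The outcome may depend on $\mathcal I$, which is allowed because (6) does not involve $s$. By Theorem 2, the run $(y,\lambda)$ fails with unconditional probability at most $3\beta_k$. This proves (12). ∎

### 4.3 Choosing the coordinates

Enlarging $\mathcal W$ lowers the threshold $\theta_k$, so we cannot always make $\mathcal Z$ empty. Instead, we try several scales, and show that $\mathcal Z$ has small weight at one of them.

**Algorithm 2** (Approximation scheme)

**Input:** a symmetric $B$ with $\|B\|\le1$; signs $s$; $\varepsilon\in(0,1)$.

**Output:** a vector of $O_s\cap S_N$.

1. Set $p=(\varepsilon/14)^2$ and $k_0=0$.
2. For $j=1,\dots,\lceil p^{-2}\rceil$:
   - Set $k_j=\lceil1/(p^2\theta_{k_{j-1}})\rceil$.
   - Let $\mathcal W_j$ be the set of values of $k_j$ independent samples from (10).
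   - Run $\mathrm{Search}(\mathcal W_j,k_j)$.
3. Return the best vector found.

**Theorem 4.** *Algorithm 2 uses at most $f(\varepsilon)N^c$ operations, where $c$ is an absolute constant and $f$ depends only on $\varepsilon$. For every symmetric $B$ with $\|B\|\le1$, and all but an $\varepsilon$ fraction of the sign vectors $s$, its output satisfies*

$$\langle x,Bx\rangle\ge\Lambda_s(B)-\varepsilon$$

*with probability at least $1-\varepsilon$.*

*Consequently, for every $A\in\mathbb R^{m\times n}$ and all but an $\varepsilon$ fraction of the $s$, one finds with probability at least $1-\varepsilon$ nonnegative unit vectors $u,v$ such that*

$$\langle u,A_sv\rangle\le\sigma(A_s)+\varepsilon\|A\|.$$

*Proof.* The number of samples, the number of runs and their parameters $\delta$ depend only on $\varepsilon$. The bound on the cost thus follows from Theorem 2.

Since $\theta_k\le\beta_k<1/(k+1)$, the sequence $k_j$ increases, and so $\theta_{k_j}$ decreases. The sets

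$$\mathcal B_j=\{i:\theta_{k_j}<\ell_i\le\theta_{k_{j-1}}\}$$

are therefore disjoint. Fix $j$ with $\sum_{i\in\mathcal B_j}\ell_i\le p^2$.

An index with $\ell_i>\theta_{k_{j-1}}$ is missing from $\mathcal W_j$ with probability $(1-\ell_i)^{k_j}\le \exp(-1/p^2)\le p^2$. Hence the set $\mathcal Z$ associated with $(\mathcal W_j,k_j)$ satisfies $\mathbb E\sum_{i\in\mathcal Z}\ell_i\le2p^2$.

The set $\mathcal W_j$ is independent of $s$, so we may apply Theorem 3 conditionally on it. The error exceeds $14\sqrt p=\varepsilon$ with total probability at most $7p\le\varepsilon^2$. By Markov's inequality, the probability of this event given $s$ exceeds $\varepsilon$ for at most an $\varepsilon$ fraction of the $s$. The statement for $A$ follows from Lemma 1(b). ∎

**Remark 2** (Only the signed matrix is needed). The substitution $x\mapsto\operatorname{diag}(s)x$ turns the input $(B,s)$ into $(\operatorname{diag}(s)B\operatorname{diag}(s),\mathbf 1)$. It preserves the grids and the laws of all random choices, and our proofs allow the algorithms to break ties arbitrarily. The algorithms can thus be run on $A_s$ without knowing $A$ or $s$. In particular, they apply to any random matrix whose law is invariant under sign changes of rows and columns.

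**Remark 3** (Scale of the error). By (4) and Jensen's inequality,

$$\mathbb E\max(0,-\sigma(A_s))\ge\mathbb E\|A_{\mathcal I,\mathcal J}\|\ge\|A\|/4.$$

The error $\varepsilon\|A\|$ is therefore at most $4\varepsilon$ times the mean size of the optimum.

## 5 Examples and extensions

Our bound on $f(\varepsilon)$ is a tower of exponentials of height $O(\varepsilon^{-4})$. We first give two families for which no coordinate has to be fixed, so that this cost disappears. We then consider other cones.

### 5.1 Circulant matrices

**Corollary 3.** *For $\varepsilon\in(0,1/2)$, there is $n_0=\exp(O(\varepsilon^{-4}\log(1/\varepsilon)))$ such that, for circulant matrices $A$ of order $n\ge n_0$, the guarantee of Theorem 4 is achieved with a number of operations polynomial in $n$ and $1/\varepsilon$.*

*Proof.* For $B$ as in (1), the distribution (10) is invariant under simultaneous cyclic shifts of the two blocks. Hence $\ell_i\le1/n$. Take $p=(\varepsilon/14)^2$ and $n_0=\lceil1/\theta_0\rceil$. Theorem 3 applies to $\mathrm{Search}(\emptyset,0)$ with $\mathcal Z=\emptyset$, and this procedure makes at most $3/p$ runs with $\delta=p^2/3$. We conclude as in Theorem 4. ∎

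### 5.2 Matrices with independent entries

**Corollary 4.** *Let the entries of $A$ be independent copies of a fixed symmetric random variable with variance $1$ and finite fourth moment. If $m,n\to\infty$ and $m/n$ has a limit in $(0,\infty)$, then*

$$\frac{\sigma(A)}{\sqrt m+\sqrt n}\to-\frac1{\sqrt2}\quad\text{in probability}.$$

*For each fixed $\varepsilon\in(0,1)$, one polynomial-time run of Algorithm 1 finds a pair of value at most $(1-\varepsilon)\sigma(A)$ with probability tending to $1$.*

*Proof.* By [18], the norm of such an $m\times n$ matrix is $(1+o(1))(\sqrt m+\sqrt n)$ in probability. The same result gives $\|A_{\mathcal I,\mathcal J}\|=(1+o(1))(\sqrt m+\sqrt n)/\sqrt2$. Since $A_s$ has the law of $A$, averaging (4) over $A$ proves the limit. For the algorithm, use Corollary 2 with $t=(1-\varepsilon/2)(\sqrt m+\sqrt n)/\sqrt2$ and $\delta=1/(m+n)$. ∎

The factor $1/\sqrt2$ also appears for symmetric Gaussian matrices in [11].

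### 5.3 Simplicial cones and maximal angles

Let $G$ and $H$ have full column rank and condition number at most $\kappa$. The cones $P_s=GO_{s'}$ and $Q_s=HO_{s''}$ are generated by their columns, with signs $s=(s',s'')$.

**Corollary 5.** *For every $A$, the guarantee of Theorem 4 holds for $\mathrm{SV}(A,P_s,Q_s)$, with a cost of $f(\varepsilon,\kappa)(m+n)^{O(1)}$. In particular, it holds for the cosine of the maximal angle between $P_s$ and $Q_s$.*

*Proof.* Scale so that $\|A\|=1$ and the singular values of $G$ and $H$ lie in $[1,\kappa]$. For $\lambda\in\varepsilon\mathbb Z\cap[0,1]$, define the symmetric matrix $B_\lambda$ by

$$\langle x,B_\lambda x\rangle=-2\langle Gx',AHx''\rangle-\lambda\big(\|Gx'\|^2+\|Hx''\|^2\big),\qquad x=(x',x'').$$

Then $\|B_\lambda\|\le2\kappa^2$. Apply Theorem 4 to each $B_\lambda/(2\kappa^2)$ with accuracy $\varepsilon^2/(4\kappa^2)$. There are at most $2/\varepsilon$ values of $\lambda$. So, for all but an $\varepsilon$ fraction of the $s$, all these runs are accurate with probability at least $1-\varepsilon$.

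Let $\sigma$ be the optimal value. If $\sigma\le-\lambda-\varepsilon$, an optimal pair shows that $\Lambda_s(B_\lambda)\ge\varepsilon$. The corresponding run then returns $x$ with $\langle x,B_\lambda x\rangle>0$, and normalizing $Gx'$ and $Hx''$ gives a pair of value less than $-\lambda$. This gives an error of at most $2\varepsilon$ when $\sigma\le-\varepsilon$.

When $\sigma>-\varepsilon$, the best pair of normalized generators either has negative value or is optimal [6, Proposition 1], so its error is at most $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

The cones used in [6] to prove NP-hardness of the maximal angle are isometric images of orthants, so they have $\kappa=1$.

## 6 Conclusion

For fixed $\varepsilon$, no matrix makes it hard to approximate the least Pareto singular value within $\varepsilon\|A\|$ on more than an $\varepsilon$ fraction of its signings. Only $m+n$ random bits are needed in the input, and nothing is assumed about its spectrum, singular vectors or entries.

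Our algorithms do not certify their accuracy, and the evidence in [5] suggests that certification is hard already for Gaussian matrices. We leave open whether the cost in Theorem 4 can be made polynomial in $1/\varepsilon$, and whether the exact optimum can be found in polynomial time for most signings of every matrix.
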